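# Over-relaxed and reflected feasibility steps in stochastic gradient projection methods

Claude

*Autonomous unpublished manuscript*

Abstract— **Stochastic gradient projection methods alternate a stochastic gradient step with a Polyak step, relaxed by a factor $\beta$, on one randomly drawn constraint. Their known complexity bounds grow like $c/(\beta(2-\beta))$, where $c$ is the linear regularity constant of the constraints. These bounds recommend $\beta=1$, yet the unified method of Singh and Necoara was run with $\beta=1.96$. This paper shows that the factor $2-\beta$ can belong in the numerator. For acute-angled linear inequalities and $\beta\in[1,2]$, the correct factor is $\sqrt c+(2-\beta)c$, up to constants depending only on the number of constraints. For monotonicity constraints on $n$ variables it is $n^2+(2-\beta)n^3$, up to absolute constants. Over-relaxation thus accelerates the method under independent sampling and without momentum. For convex constraints with an interior point and a bounded domain, we also find the sharp threshold on $\beta$ for convergence, which exceeds $2$. The results cover the SGD, SAGA and L-SVRG estimators.**

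## I. Introduction

Many problems in control, learning and statistics have too many constraints to process at once. We consider

$$\min_{x\in\mathcal Y\subseteq\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h_j(x)\le0\quad\forall j=1:m,\tag{1}$$

where $f$ is smooth and strongly convex, the $h_j$ are convex, and $\mathcal Y$ is a simple closed convex set. Random feasibility steps for such constraints were developed in [2]–[5]. Singh and Necoara [1] combine them with the gradient estimators of [6] in an algorithm called U-SGP. In their analysis, the relaxation parameter $\beta\in(0,2)$ enters only through $\beta(2-\beta)/(cB_h^2)$, where $B_h$ bounds the subgradients of the constraints. Their experiments use $\beta=1.96$, which makes this constant almost 13 times worse than at $\beta=1$. This suggests a question: *is approaching $\beta=2$ a loss or a gain, and what happens at $2$ and beyond?*

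For linear inequalities and $\beta=1$, the infeasibility is halved in $\mathcal O(c)$ random steps [7]. Gains from over-relaxation were observed for random equations in [8], but there they cannot change the order in $c$ (see Section V). The square-root acceleration of successive over-relaxation, due to Young and extended to Stieltjes matrices by Kahan, concerns a fixed cyclic order [9, Ch. 4]. Faster randomized methods add momentum [10] or store information for each constraint [11].

Reflections ($\beta=2$) terminate finitely on polyhedra with nonempty interior [12], [14], and Goffin [13] related over-relaxation to the angles of the feasible set. Random parameters exceeding $2$ are allowed in [16], provided $\beta(2-\beta)$ is nonnegative on average. To our knowledge, these works give neither an acceleration of the unmodified randomized step nor its convergence for a fixed $\beta>2$.

**Contributions:** Let $\tau(\beta)$ be the number of feasibility steps needed to halve the distance to the feasible set. For linearly independent linear inequalities and $\beta\in[1,2]$, we show that $\tau(\beta)$ replaces $c/(\beta(2-\beta))$ in the complexity of U-SGP, and we estimate it.

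- Every such system satisfies $\tau(\beta)=\Omega(\sqrt c+(2-\beta)c)$.
- Every acute-angled system attains this bound up to a factor $2^{\mathcal O(m)}$. Without acuteness this fails already for $m=4$.
- The factor is polynomial in $m$, without any angle condition, if deleting any one constraint leaves a well-conditioned system.
- For $x_1\le\dots\le x_n$, we have $\tau(\beta)=\Theta(n^2+(2-\beta)n^3)$.

For general convex constraints, suppose that the feasible set contains a ball of radius $R_0$ and that $\mathcal Y$ lies in the concentric ball of radius $R$. Then U-SGP keeps its sublinear rates for all $\beta<2R/(R-R_0)$, and this threshold cannot be raised.

**Content:** Section II gives the assumptions and the algorithm. Section III analyzes the feasibility step, Section IV derives the rates of U-SGP, and Section V contains lower bounds and examples.

## II. Preliminaries

Let $\mathcal X\neq\emptyset$ be the feasible set of (1), $x^*$ the minimizer, $g=\nabla f(x^*)$ and $d(x)=\text{dist}(x,\mathcal X)$. We write $D_f$ for the Bregman divergence of $f$, $\Pi$ for projections, $\mathbb B(x,R)$ for closed balls, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. Inequalities, positive parts and the minimum $\wedge$ of vectors are taken entrywise. The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants.

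### A. Assumptions

We use the assumptions of [1]. Let $\mathcal F_k$ be the history before iteration $k$.

*Assumption 2.1:* The function $f$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

*Assumption 2.2:* There are constants $A,B,C,D_1,D_2\ge0$, $\rho\in(0,1]$ and an adapted sequence $\sigma_k^2$, with $\sigma_0$ deterministic, such that the gradient estimates satisfy $\mathbb E[\nu_k|\mathcal F_k]=\nabla f(x_k)$ and

$$\mathbb E[\|\nu_k-g\|^2|\mathcal F_k]\le2AD_f(x_k,x^*)+B\sigma_k^2+D_1,$$
$$\mathbb E[\sigma_{k+1}^2|\mathcal F_k]\le(1-\rho)\sigma_k^2+2CD_f(x_k,x^*)+D_2.$$

For smooth convex $f_i$, this covers SGD, SAGA and L-SVRG [6].

*Assumption 2.3:* All subgradients $\nabla h_j(x)$ have norm at most $B_h$, and

$$d^2(x)\le\frac cm\sum_{j=1}^m(h_j(x))_+^2\qquad\forall x\in\mathbb R^n.$$

### B. The algorithm and its feasibility chain

With the convention $0/0=0$, set

$$\delta_j(v)=\frac{(h_j(v))_+}{\|\nabla h_j(v)\|},\qquad F_j(v)=\Pi_{\mathcal Y}\Big(v-\beta\,\delta_j(v)\frac{\nabla h_j(v)}{\|\nabla h_j(v)\|}\Big).$$

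> **Algorithm 1** (U-SGP [1], with any $\beta>0$). Choose $x_0\in\mathcal Y$ and deterministic stepsizes $\alpha_k$. For $k\ge0$:
>
> 1. Sample $\nu_k$ and set $v_k=x_k-\alpha_k\nu_k$.
> 2. Sample $j_k\in\{1,\dots,m\}$ uniformly, independently of the past, and set $x_{k+1}=F_{j_k}(v_k)$.

The subgradient inequality gives $\delta_j(v)\le d(v)$ and the standard estimate

$$\|F_j(v)-y\|^2\le\|v-y\|^2-\beta(2-\beta)\delta_j^2(v)\qquad\forall y\in\mathcal X.\tag{2}$$

We call $y_{k+1}=F_{j_k}(y_k)$ the *feasibility chain*. Its *halving time* is

$$\tau(\beta)=\min\{k\ge1:\ \mathbb E[d^2(y_k)]\le d^2(y_0)/4\ \text{ for all }y_0\}.$$

For $\Gamma,\kappa\ge1$, we call the feasibility step *$(\Gamma,\kappa)$-stable* if every run of Algorithm 1 satisfies, with $\omega=1-1/\kappa$,

$$\|d(x_k)\|_{L^2}\le\Gamma\Big(\omega^kd(x_0)+\sum_{i<k}\omega^{k-1-i}\alpha_i\|\nu_i\|_{L^2}\Big).\tag{3}$$

## III. Three forms of the feasibility step

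### A. Reflections in linear constraints

By the *linear setting* we mean that $\mathcal Y=\mathbb R^n$, $m\ge2$ and $h_j(x)=\langle a_j,x\rangle-b_j$, with linearly independent unit vectors $a_j$. After a translation, $b=0$. Let $W$ be the matrix with columns $a_j$, and put $G=W^TW$ and $r(x)=W^Tx$. We take $c$ to be the least constant in Assumption 2.3.

The system is *acute* if $G_{ij}\le0$ for $i\ne j$, that is, if all dihedral angles of $\mathcal X$ are at most $\pi/2$. Monotonicity constraints are an example.

Duality for the projection onto $\mathcal X$ gives

$$d^2(x)=\max_{\psi\ge0}q_x(\psi),\qquad q_x(\psi):=2\langle\psi,r(x)\rangle-\langle\psi,G\psi\rangle,$$

and the maximizer $\psi^*(x)$ satisfies $\|W\psi^*(x)\|=d(x)$.

For $0\le p<m$, let $c_p$ be the least constant such that $\|\psi\|_1^2\le c_p\|W\psi\|^2$ for all $\psi\ge0$ with at least $p$ zero entries. It measures the worst conditioning left after deleting $p$ constraints. We have

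$$c\ge c_0\ge c_1\ge\dots\ge c_{m-1}=1.$$

For the first inequality, take $x$ with $r(x)=\mathbf 1$. Then $\|\psi\|_1\le\langle W\psi,x-\Pi_{\mathcal X}(x)\rangle\le\sqrt c\,\|W\psi\|$.

If $\psi\ge0$ has at least $p$ zero entries and $H>0$, then

$$q_x(\psi)\ge H^2\quad\Longrightarrow\quad\bar r:=\max_{j\in\operatorname{supp}\psi}r_j(x)\ge H/\sqrt{c_p}.\tag{4}$$

Indeed, $\bar r>0$ and $q_x(\psi)\le2\bar r\|\psi\|_1-\|\psi\|_1^2/c_p\le c_p\bar r^2$.

In the rest of this subsection $\beta=2$ and the analysis is deterministic. A *sweep* is a finite string of indices containing every index. Fix any sequence of sweeps and let $y^t$ be the point reached after $t$ of them. Write $r^t,q_t,d_t$ for the quantities above at $y^t$.

Let $u_j^t$ be the total length of the steps made on constraint $j$ so far, so that $y^t=y^0-Wu^t$. By (2), $\|y^t-y^0\|\le2d_0$. Since reflections also preserve the norm, we obtain

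$$\|u^t\|_1\le2\sqrt c\,d_0,\qquad q_0(u^t)=0,\qquad q_t(\psi)=q_0(u^t+\psi)-q_0(u^t).\tag{5}$$

Moreover,

$$\|u^{t+1}-u^t\|_1\ge\max_jr_j^t,\qquad\text{and}\qquad u_j^{t+1}-u_j^t\ge2r_j^t\ \text{ for acute systems}.\tag{6}$$

To see this, note that before $j$ is first visited in a sweep, $r_j$ decreases by at most the length travelled. In an acute system it does not decrease at all.

The total path length is bounded by (5), so it suffices to show that the steps are long. The idea is that conservation of the norm produces vectors $\psi$ with large value and smaller support, for which (4) is stronger. The simplest case needs no angle condition.

*Lemma 3.1:* In the linear setting, $d_T\le d_0/4$ whenever $T\ge12\sqrt{c\,c_1}$.

*Proof:* Assume $d_0>0$ and put $Z_t=c_1\sqrt c\,\|u^t\|_1/d_0\le2cc_1$. By (4) with $p=0$ and (6), $Z_1\ge1$. Consider $t\ge1$ with $d_t>d_0/4$.

If $\psi^*(y^t)$ has a zero entry, then (4) and (6) give $Z_{t+1}\ge Z_t+\sqrt{cc_1}/4$. This occurs at most $8\sqrt{cc_1}$ times.

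Otherwise $\psi^*(y^t)=G^{-1}r^t=\bar\psi-u^t>0$, where $\bar\psi=G^{-1}r^0$. Hence $\bar\psi=\psi^*(y^0)$ and

$$\theta:=\max_j u_j^t/\bar\psi_j\in\big[\|u^t\|_1/(\sqrt c\,d_0),\,1\big).$$

The vector $\theta\bar\psi-u^t\ge0$ has a zero entry. By (5) and concavity, $q_t(\theta\bar\psi-u^t)=q_0(\theta\bar\psi)\ge\theta d_0^2$. Now (4) and (6) give $Z_{t+1}\ge Z_t+\sqrt{Z_t}$, so $\sqrt{Z_t}$ grows by at least $0.4$. This occurs at most $4\sqrt{cc_1}-1$ times.

Including $t=0$, at most $12\sqrt{cc_1}$ indices $t$ have $d_t>d_0/4$. ■

To repeat this argument on a subsystem, we must control the steps made outside it. This is where acuteness is used.

*Lemma 3.2:* For an acute system and every $\psi\ge0$,

$$q_t((\psi-u^t)_+)\ge q_0(\psi)-q_0(\psi\wedge u^t).\tag{7}$$

If moreover $u^t\le\psi$ on $\operatorname{supp}\psi$, then

$$q_t((\psi-u^t)_+)\ge q_0(\psi).\tag{8}$$

*Proof:* By (5), the left side of (7) minus the right side equals $-2\langle(\psi-u^t)_+,G(u^t-\psi)_+\rangle$. This is nonnegative because the two vectors have disjoint supports.

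For (8), let $S=\operatorname{supp}\psi$ and let $u_S$ denote $u$ with the entries outside $S$ set to zero. Then $\psi\wedge u^t=u^t_S$, so it suffices to prove $q_0(u_S^t)\le0$. Consider one step of length $\ell>0$ on $j\in S$, made when the accumulated lengths are $u$. It changes $q_0(u_S)$ by $2\ell(r^0-Gu_S)_j-\ell^2$. By acuteness, $(r^0-Gu_S)_j\le(r^0-Gu)_j=\ell/2$. Thus $q_0(u_S)$ starts at zero and never increases. ■

The next lemma is the key estimate. For $p=m-1$, it bounds the average speed of the chain from below independently of the conditioning.

*Lemma 3.3:* Consider an acute system. Fix $0\le p<m$ and $m-p\le s\le m$, and put $K_s=5^{s-m+p}(\sqrt{c_p}+5m)$. Let $H>0$, and let $\psi\ge0$ have at most $s$ nonzero entries, with

$$q_0(\psi)\ge2H^2,\qquad r_j^0<H/2\quad\forall j\in\operatorname{supp}\psi.$$

Then there is an integer $T\ge1$ such that $HT\le K_sP_T$, where $P_T=\|\psi\wedge u^T\|_1$.

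*Proof:* Let $T_0\ge1$ be the first $t$ for which some $\xi$ with $0\le\xi\le\psi\wedge u^t$ satisfies $q_0(\xi)\ge H^2$. By (7),

$$q_t((\psi-u^t)_+)\ge H^2\qquad\forall t<T_0.\tag{9}$$

Together with (4)–(6), this shows that $T_0$ is finite. Fix such a $\xi$ at time $T_0$, and put $S=\operatorname{supp}\xi$ and $\ell=\|\xi\|_1$. Since $H^2\le2\ell\max_{j\in S}r_j^0<\ell H$, we get, using (6),

$$H<\ell\le P_T\quad\forall T\ge T_0,\qquad\|u_S^1\|_1\ge H^2/\ell.\tag{10}$$

For every $\eta>0$ we also have

$$\#\{t<T:\ \text{some }j\text{ has }u_j^t<\psi_j\text{ and }2r_j^t\ge\eta\}\le P_T/\eta+m.\tag{11}$$

Indeed, in such a sweep either $\psi_j\wedge u_j$ grows by at least $\eta$, or $u_j$ reaches $\psi_j$. The latter happens at most once for each $j$.

We use induction on $s$, for all starting points and all sequences of sweeps. If $s=m-p$, then (4) and (9) show that every $t<T_0$ is counted in (11) with $\eta=2H/\sqrt{c_p}$. By (10), $T=T_0$ works.

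Now let $s>m-p$.

*Step 1: reducing the support.* For $1\le t<T_0$, let $\theta_t=\max_{j\in S}u_j^t/\xi_j>0$. Define $\zeta^t\le\psi$ as follows.

- If $\theta_t\le1$, let $\zeta^t=\theta_t\xi$.
- If $\theta_t>1$ and $u_j^t\ge\psi_j$ for some $j\in\operatorname{supp}\psi$, let $\zeta^t=\psi$.
- Otherwise, let $\zeta^t$ be the first point of the segment from $\xi$ to $\psi$ that dominates $u^t$ on $\operatorname{supp}\psi$.

In each case $\chi^t=(\zeta^t-u^t)_+$ vanishes at some index of $\operatorname{supp}\psi$, so it has at most $s-1$ nonzero entries. Moreover,

$$q_t(\chi^t)\ge\min(\theta_t,1)H^2=:2H_t^2.$$

This follows from (9) in the second case, and from (8) and concavity of $q_0$ in the other two.

*Step 2: dividing time into episodes.* Start at $t=1$. If $r_j^t\ge H_t/2$ for some $j\in\operatorname{supp}\chi^t$, the next sweep forms a *short* episode. Otherwise, the induction hypothesis applied at $y^t$ gives a *long* episode, ending at some $t'>t$ with

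$$t'-t\le\frac{K_{s-1}}{H_t}\sum_j\big|[u_j^t,u_j^{t'}]\cap[0,\zeta_j^t]\big|,\tag{12}$$

where $|\cdot|$ denotes length. Repeat until a time $T\ge T_0$ is reached. For fixed $j$, the intervals in (12) from different episodes do not overlap. We count four kinds of episodes, according to their type and their initial value $\theta_t$.

*Step 3: long episodes.* Those with $\theta_t>1$ last at most $\sqrt2K_{s-1}P_T/H$ in total. If $\theta_t\le1$, every point $w$ of the $j$th interval in (12) satisfies $w\le\theta_t\xi_j$, so $1/H_t\le\sqrt{2\xi_j/w}/H$. These episodes therefore last at most

$$\frac{K_{s-1}}H\sum_{j\in S}\int_0^{\xi_j}\sqrt{2\xi_j/w}\,dw=\frac{2\sqrt2K_{s-1}\ell}H.$$

*Step 4: short episodes.* By (11), at most $\sqrt2P_T/H+m$ of them have $\theta_t>1$. For the others, consider the nondecreasing sequence $Z_t=\ell\|u_S^t\|_1/H^2$. By (10), $1\le Z_t\le\theta_t\ell^2/H^2$. By (6), such an episode increases $Z_t$ by at least $\ell H_t/H^2\ge\sqrt{Z_t/2}$, and hence increases $\sqrt{Z_t}$ by at least $1/4$. These episodes and the first sweep together number at most $4\ell/H$.

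Adding the four counts and using (10), we obtain

$$HT\le(3\sqrt2K_{s-1}+\sqrt2+m+4)P_T\le5K_{s-1}P_T,$$

because $K_{s-1}\ge5m+1$ and $m\ge2$. ■

*Lemma 3.4:* For an acute system and $0\le p<m$, we have $d_T\le d_0/4$ whenever $T\ge12K\sqrt c$, where $K=5^p(\sqrt{c_p}+5m)$.

*Proof:* Let $H=d_0/(4\sqrt2)$ and suppose $d_t>d_0/4$. Either some $r_j^t\ge H/2$, or Lemma 3.3 applies at $y^t$ with $\psi=\psi^*(y^t)$. In both cases, a block of sweeps starting at $t$ has average length at least $H/K$ per sweep. Concatenate such blocks until the distance is at most $d_0/4$. By (5), they contain at most $2\sqrt c\,d_0K/H\le12K\sqrt c$ sweeps. ■

### B. Over-relaxed steps for linear constraints

We now pass from $\beta=2$ to $\beta\in[1,2]$. The *depth* of a string of indices is the length of its longest subsequence in which consecutive normals are not orthogonal.

*Lemma 3.5:* In the linear setting, let $k\ge\tau(2)$, and suppose that $(j_0,\dots,j_{k-1})$ has depth at most $\ell$ with probability at least $63/64$. Then

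$$\tau(\beta)=\mathcal O\big(k+(2-\beta)k\ell\big)\qquad\forall\beta\in[1,2].$$

*Proof:* Let $\varepsilon=2-\beta>0$. Run the $\beta$-chain $y_i$ and the reflection chain $\tilde y_i$ from the same point with the same indices. Put $\delta_i=\delta_{j_i}(y_i)$ and $d_0=d(y_0)$. By (2), $\varepsilon\sum_{i<k}\delta_i^2\le d_0^2-d^2(y_k)$.

Steps with orthogonal normals commute and do not affect each other's lengths. Group the positions into layers, according to the length of the longest non-orthogonal subsequence ending there. The steps can then be executed layer by layer, and the normals within a layer are orthonormal.

Replacing $\beta$ by $2$ in one layer changes its output by $\varepsilon(\sum_{\text{layer}}\delta_i^2)^{1/2}$. Reflection steps are nonexpansive. So, if the depth is at most $\ell$, the Cauchy–Schwarz inequality gives

$$\|y_k-\tilde y_k\|^2\le\varepsilon^2\ell\sum_{i<k}\delta_i^2\le\varepsilon\ell\,(d_0^2-d^2(y_k)).$$

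On the complementary event, $d(y_k)\le d_0$. Writing $\mathbb E[d^2(y_k)]=(1-\eta)d_0^2$, we obtain

$$\sqrt{1-\eta}\le\tfrac12+\tfrac18+\sqrt{\varepsilon\ell\eta}.$$

Thus $\eta\ge\min\{7/16,\,1/(64\varepsilon\ell)\}$ for every starting point, and $\mathcal O(1+\varepsilon\ell)$ blocks of $k$ steps suffice. ■

*Theorem 3.6:* Consider the linear setting with $\beta\in[1,2]$. Let $K=\sqrt{c_1}$, or, if the system is acute, let $K=5^p(\sqrt{c_p}+5m)$ for any $0\le p<m$. Then

$$\tau(\beta)=\mathcal O\big(\Lambda+(2-\beta)\Lambda^2\big),\qquad\Lambda=K\sqrt c\;m\log(em).$$

In particular, every acute system satisfies

$$\tau(\beta)\le2^{\mathcal O(m)}\big(\sqrt c+(2-\beta)c\big).\tag{13}$$

*Proof:* A sweep takes at most $m\log(em)$ draws in expectation. Let $T=\lceil12K\sqrt c\rceil$ and $k=\lceil8Tm\log(em)\rceil$. By Markov's inequality, $k$ draws contain $T$ sweeps with probability at least $7/8$. Lemma 3.1 or Lemma 3.4 then gives, for $\beta=2$,

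$$\mathbb E[d^2(y_k)]\le(1/16+1/8)\,d^2(y_0),$$

so $\tau(2)\le k$. Apply Lemma 3.5 with $\ell=k$. For (13), take $p=m-1$. ■

For monotonicity constraints the dependence on the dimension can be determined as well. The case $\beta=2$ is sorting by random adjacent comparisons, whose $\Theta(n^2)$ running time is known [15]. We include a short proof of it.

*Theorem 3.7:* For the constraints $x_1\le\dots\le x_n$ with $n\ge3$,

$$\tau(\beta)=\Theta\big(n^2+(2-\beta)n^3\big)\qquad\text{uniformly in }\beta\in[1,2].$$

*Proof:* Here $m=n-1$, and a reflection swaps two adjacent entries that are out of order. Let $k=10m^2$. Call a string of indices a *walk* if its consecutive entries differ by one. A fixed string of length $m$ fails to be a subsequence of $(j_0,\dots,j_{k-1})$ with probability

$$\mathbb P(\text{Bin}(k,1/m)<m)\le2^me^{-k/(2m)}.$$

Hence all walks of length at most $m$ are subsequences with probability at least $1-m4^me^{-5m}\ge3/4$.

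On this event every vector is sorted at time $k$. By thresholding, it suffices to check this for zero-one vectors. Number the ones from the right and the zeros from the left. Once one number $a$ stands immediately left of zero number $b$, the pair $(a,b)$ is swapped at the next draw of its position. It became adjacent either at time zero, or through the swap of $(a-1,b)$ or $(a,b-1)$ at a neighboring position.

If such a pair remains at time $k$, trace these swaps backwards. Their positions form a walk of length at most $m$, since $a+b\le n$ decreases at each stage. Greedy matching of this walk is unfinished at time $k$, which is a contradiction. Thus $\tau(2)\le k$.

Each normal is non-orthogonal to at most three normals. So the depth reaches $\ell=200m$ with probability at most $\binom k\ell(3/m)^{\ell-1}\le m2^{-\ell}\le1/64$. Lemma 3.5 gives the upper bound.

For the lower bound, the vector $x_i=(n+1)/2-i$ projects onto $0$ and has all $r_j^2=1/2$. Hence $c\ge n(n^2-1)/6$, and Theorem 5.1 below gives $\tau(\beta)=\Omega((2-\beta)n^3)$.

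Finally, start from $s=\lfloor n/2\rfloor$ ones followed by zeros. All entries remain in $[0,1]$. The linear form $\sum_{i\le s}x_i-\frac sn\sum_ix_i$ is nonpositive on $\mathcal X$. After normalization it bounds $d$ from below, with equality at the starting point. Before normalization, it starts at $s(n-s)/n\ge m/4$ and decreases by at most $1/m$ per step in expectation. Therefore $\tau(\beta)\ge m^2/8$. ■

*Lemma 3.8:* In the linear setting with $\beta\in[1,2]$, the feasibility step is $(2,2\tau(\beta))$-stable.

*Proof:* Write $\tau=\tau(\beta)$. The maps $F_j$ are nonexpansive. For $k\ge\tau$, comparison with the feasibility chain started at $x_{k-\tau}$ gives

$$\|d(x_k)\|_{L^2}\le\tfrac12\|d(x_{k-\tau})\|_{L^2}+\sum_{i=k-\tau}^{k-1}\alpha_i\|\nu_i\|_{L^2}.$$

For $k<\tau$ we have $\|d(x_k)\|_{L^2}\le d(x_0)+\sum_{i<k}\alpha_i\|\nu_i\|_{L^2}$. Unroll the recursion and use $2^{-\lfloor l/\tau\rfloor}\le2(1-1/(2\tau))^l$. ■

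### C. Steps beyond reflection for convex constraints

An interior ball makes reflections strictly approach its center, an observation going back to [12]. We turn it into a contraction by measuring infeasibility along a family of sets that interpolates between $\mathcal X$ and a large ball.

*Theorem 3.9:* Let Assumption 2.3 hold, and let $\mathbb B(\bar x,R_0)\subseteq\mathcal X\subseteq\mathcal Y\subseteq\mathbb B(\bar x,R)$ with $0<R_0<R$. Take any $\bar R>R$ and $0<\beta<\bar\beta:=2\bar R/(\bar R-R_0)$. Then the feasibility step is $(\Gamma,\kappa)$-stable with

$$\Gamma=\frac{\bar R}{\bar R-R},\qquad\kappa=\max\Big\{\Gamma,\ \frac{8\Gamma^2cB_h^2}{\beta(\bar\beta-\beta)}\Big\}.$$

In particular, it is stable for every $\beta\in(0,\,2R/(R-R_0))$.

*Proof:* Take $\bar x=0$ and define $\mathcal X_t=(1-t)\mathcal X+\mathbb B(0,t\bar R)$ for $t\in[0,1]$. Let $\Phi(x)$ be the least $t$ with $x\in\mathcal X_t$, and let $\Phi(x)=1$ if there is none.

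For $t+s\le1$ we have $\mathcal X_t+\mathbb B(0,s(\bar R-R))\subseteq\mathcal X_{t+s}$. Hence $\Phi$ is $(\bar R-R)^{-1}$-Lipschitz and $\Phi\le d/(\bar R-R)$. On $\mathcal Y$ we also have $\Phi\le R/\bar R=1-1/\Gamma$ and $d\le\bar R\Phi$.

We claim that $\mathbb E_j[\Phi^2(F_j(v))]\le\omega^2\Phi^2(v)$ for all $v$. Put $t=\Phi(v)$. The claim is clear for $t=0$, and for $t=1$ it follows from $F_j(v)\in\mathcal Y$.

For $0<t<1$, choose $z\in\mathcal X$ such that $y=(1-t)z$ satisfies $\|v-y\|\le t\bar R$. Then $\mathbb B(y,tR_0)\subseteq\mathcal X$. Let $\delta=\delta_j(v)$. If $\delta>0$ and $a$ is the normalized subgradient, the subgradient inequality at $y+tR_0a$ gives $\langle a,v-y\rangle\ge\delta+tR_0$. It follows that $\delta\le t(\bar R-R_0)$, and therefore $2\langle a,v-y\rangle\ge\bar\beta\delta$. Hence, also when $\delta=0$,

$$\|F_j(v)-y\|^2\le t^2\bar R^2-\beta(\bar\beta-\beta)\delta^2=\bar R^2(t^2-4ts),\qquad s:=\frac{\beta(\bar\beta-\beta)\delta^2}{4t\bar R^2}.$$

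So $s\le t/4$ and $\|F_j(v)-y\|\le\bar R(t-2s)$. This gives $\|F_j(v)-(1-t+s)z\|\le\bar R(t-s)$, and thus $\Phi^2(F_j(v))\le t^2-ts$. By Assumption 2.3, $\mathbb E_j[\delta^2]\ge t^2(\bar R-R)^2/(cB_h^2)$. Consequently $\mathbb E_j[\Phi^2(F_j(v))]\le(1-2/\kappa)t^2$, which proves the claim.

The Lipschitz property now yields

$$\|\Phi(x_{k+1})\|_{L^2}\le\omega\Big(\|\Phi(x_k)\|_{L^2}+\frac{\alpha_k\|\nu_k\|_{L^2}}{\bar R-R}\Big).$$

Unrolling and comparing $\Phi$ with $d$ gives (3). ■

With $\bar R=2R$, the factor $2-\beta$ in the known bounds becomes $2-\beta+R_0/R$, up to an absolute constant. So an interior point removes the blow-up at $\beta=2$.

## IV. Unified convergence analysis

We now derive last-iterate rates for all the estimators and all the forms of the feasibility step. Put $\mathcal L=L(A+BC/\rho)$ and $D=D_1+BD_2/\rho+B\sigma_0^2$. For $\beta\le2$, let

$$\Delta^2=\max\{\|x_0-x^*\|^2,\ (3\|g\|^2+D)/\mu^2\}.$$

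For $\beta>2$, assume that $\mathcal Y$ is bounded and let $\Delta$ be its diameter. Define $M^2=(2\mathcal L+\mu^2)\Delta^2+2D+2\|g\|^2$, which does not involve $c$. We use a switching rule as in [1]:

$$\alpha_k=\frac2{\mu\max(k+1,k_0)},\qquad k_0\in\mathbb N,\quad k_0\ge\max\{4,\ 8\mathcal L/\mu^2\}.\tag{14}$$

*Lemma 4.1:* Under Assumptions 2.1–2.2 and (14), we have $E_k:=\mathbb E\|x_k-x^*\|^2\le\Delta^2$ and $\mathbb E\|\nu_k\|^2\le M^2$ for all $k$.

*Proof:* Optimality of $x^*$ gives $\langle g,x-x^*\rangle\ge-\|g\|d(x)$. With strong convexity,

$$\mathbb E\|v_k-x^*\|^2\le(1-2\mu\alpha_k)E_k+2\alpha_k\|g\|\,\mathbb E[d(x_k)]+\alpha_k^2\,\mathbb E\|\nu_k\|^2.\tag{15}$$

Suppose that $E_i\le\Delta^2$ for all $i\le k$, which is automatic for $\beta>2$. Assumption 2.2 gives $\mathbb E[\sigma_k^2]\le\sigma_0^2+(CL\Delta^2+D_2)/\rho$, and hence

$$\mathbb E\|\nu_k\|^2\le2\mathcal L\Delta^2+2D+2\|g\|^2\le M^2.$$

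For $\beta\le2$, combine this with (2) and (15). Using $2\|g\|\Delta\le\mu\Delta^2/2+2\|g\|^2/\mu$, $2\mu\alpha_k\le1$ and $4\mathcal L\alpha_k\le\mu$, we get

$$E_{k+1}\le(1-\mu\alpha_k)\Delta^2+\alpha_k(3\|g\|^2+D)/\mu\le\Delta^2.\qquad■$$

*Theorem 4.2:* Let Assumptions 2.1–2.2 hold, let the feasibility step be $(\Gamma,\kappa)$-stable, and use (14) with $k_0\ge2\kappa$. Then, for all $k\ge k_0$,

$$\mathbb E[d^2(x_k)]\le\frac{16\,\Gamma^2k_0^2M^2}{\mu^2k^2},\qquad\mathbb E\|x_k-x^*\|^2\le\frac{\big(10\,\Gamma k_0+18\,\beta(\beta-2)_+\Gamma^2k_0^2\big)M^2}{\mu^2k}.$$

*Proof:* We have $\alpha_i\le(1+1/k_0)\alpha_{i+1}$ and $\omega(1+1/k_0)\le1-1/(2\kappa)$. Therefore $\omega^k\le\mu k_0\alpha_k/2$ and $\sum_{i<k}\omega^{k-1-i}\alpha_i\le\frac54k_0\alpha_k$. By (3) and Lemma 4.1,

$$\|d(x_k)\|_{L^2}\le2\Gamma k_0M\alpha_k,\qquad\|d(v_k)\|_{L^2}\le3\Gamma k_0M\alpha_k.$$

This proves the first bound. Inserting both estimates into (2) and (15) gives

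$$E_{k+1}\le(1-2\mu\alpha_k)E_k+Q\alpha_k^2,\qquad Q=\big(5\Gamma k_0+9\beta(\beta-2)_+\Gamma^2k_0^2\big)M^2.$$

For $k\ge k_0$, this reads $(k+1)E_{k+1}\le(k-3)E_k+4Q/(\mu^2(k+1))$. Since $k_0E_{k_0}\le k_0\Delta^2\le2Q/\mu^2$, induction gives $kE_k\le2Q/\mu^2$. ■

By Lemma 3.8, in the linear setting U-SGP reaches $\mathbb E\|x_k-x^*\|^2\le\epsilon$ after

$$\mathcal O\Big(\big(\tau(\beta)+\mathcal L/\mu^2\big)\big(1+M^2/(\mu^2\epsilon)\big)\Big)\tag{16}$$

iterations. For acute systems with $m$ fixed, choosing $\beta=2$ lowers the dependence on the conditioning from $c$ to $\sqrt c$, at the same cost per iteration.

## V. Lower bounds and examples

We first show that the gain is in the algorithm itself, and that no choice of stepsizes in $[0,1]$ recovers it when $\beta$ stays away from $2$.

*Theorem 5.1:* For every system in the linear setting there is a point $x_0$ with $d(x_0)=1$ and the following property. Run U-SGP from $x_0$ on $f(x)=\frac12\|x-x_0\|^2$, with exact gradients, any $\beta\in(0,2]$ and any stepsizes $\alpha_k\in[0,1]$. Then $\mathbb E[d(x_k)]\le1/2$ requires

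$$k\ge\frac14\max\Big\{\sqrt c,\ \frac{2-\beta}\beta\,c\Big\}.$$

Taking $\alpha_k=0$ gives the same lower bound for $\tau(\beta)$.

*Proof:* Let $\phi$ attain $\lambda=\min\{\langle\phi,G\phi\rangle:\phi\ge0,\ \|\phi\|=1\}$. Since $q_x(\psi)\le\|r(x)_+\|^2/\lambda$ for $\psi\ge0$, we have $c\le m/\lambda$. The unit vector $w=W\phi/\sqrt\lambda$ satisfies $\langle a_j,w\rangle=\sqrt\lambda\,\phi_j$ on $S=\operatorname{supp}\phi$, by first-order optimality.

Choose $x^*$ with $r_j(x^*)=0$ on $S$ and $r_j(x^*)=-1$ elsewhere, and put $x_0=x^*+w$. Then $x^*=\Pi_{\mathcal X}(x_0)$. Move the origin to $x^*$, so that $d(x)\ge\langle w,x\rangle$. All iterates stay in the unit ball. Hence $\delta_i:=\delta_{j_i}(v_i)\le1$, and $\delta_i=0$ when $j_i\notin S$. We obtain

$$1-\langle w,x_{i+1}\rangle=(1-\alpha_i)(1-\langle w,x_i\rangle)+\beta\delta_i\sqrt\lambda\,\phi_{j_i},$$
$$1-\|x_{i+1}\|^2\ge(1-\alpha_i)(1-\|x_i\|^2)+\beta(2-\beta)\delta_i^2.$$

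With $\pi_i=\prod_{i<l<k}(1-\alpha_l)\le1$, it follows that

$$1-d(x_k)\le\beta\sum_{i<k}\pi_i\delta_i\sqrt\lambda\,\phi_{j_i},\qquad\beta(2-\beta)\sum_{i<k}\pi_i\delta_i^2\le1.$$

Now $\mathbb E[\lambda\phi_{j_i}^2]=\lambda/m\le1/c$. Using $\delta_i\le1$ gives $1-\mathbb E[d(x_k)]\le2k/\sqrt c$. For $\beta<2$, Cauchy–Schwarz gives $1-\mathbb E[d(x_k)]\le\sqrt{\beta k/((2-\beta)c)}$. ■

On this instance, $\mu$, $\mathcal L$ and $M$ are absolute constants. So, at fixed accuracy, (13) and (16) match the lower bound for every acute system up to the factor $2^{\mathcal O(m)}$.

The acceleration is specific to inequalities. For the equations $W^Tx=0$, the mean of the chain is $(I-\frac\beta mWW^T)^ky_0$, so halving takes $\Omega(c)$ steps for every $\beta\le2$. Reflecting twice in an equation undoes the step, whereas the second reflection in an inequality does nothing.

*Example 5.2 (acuteness cannot be dropped from (13)):* Fix $\vartheta>0$ and write points of $\mathbb R^5$ as $(\vartheta s,w_1,\dots,w_4)$. Consider the independent constraints

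$$w_1+s\le0,\qquad w_2-s\le0,\qquad w_3+s\le0,\qquad w_4-s\le0,$$

normalized to have unit normals. Here $\lambda=\vartheta^2/(1+\vartheta^2)$. Testing $\psi=\mathbf 1$ gives $c_0\ge4/\lambda$, so $c=4/\lambda$. We claim that $\tau(2)>c/144$.

Let $\xi_j$ be the positive part of the $j$th left side. Reflection $j$ lowers $w_j$ by $2\lambda\xi_j$ and preserves $\vartheta^2s^2+w_j^2$. So it changes $s^2$ by at most $4\xi_jw_j/(1+\vartheta^2)$.

Start at $s=0$, $w=(1,1,-2,-2)$, where $d=\sqrt2$. Let $U_k$ be the total decrease of $\sum_jw_j$, and let $k_*$ be the first time that $U_k>1/2$. Before $k_*$,

$$\sum_j\xi_jw_j\le(|s|+2)-2(|s|-3)=8-|s|,\qquad\sum_j\xi_j\le2|s|+2.$$

Since $s^2\ge0$, the first inequality yields $\mathbb E\sum_{i<k\wedge k_*}|s_i|\le8k$. The second then yields $\mathbb E[U_{k\wedge k_*}]\le9\lambda k$. For $k\le c/144$, we thus have $k<k_*$ with probability at least $1/2$. On that event, $d(y_k)\ge(w_1+w_2)/\sqrt2\ge\frac34d(y_0)$. Since $9/32>1/4$, the claim follows.

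*Example 5.3 (the threshold of Theorem 3.9 is sharp):* Let $\mathcal Y=[-R,R]$, $h_1(x)=|x|-R_0$, $f(x)=x^2/2$ and $x_0=R$. If $\beta>2R/(R-R_0)$, then $R-\beta(R-R_0)<-R$. With exact gradients and all stepsizes sufficiently small, $x_k=(-1)^kR$ for every $k$.

*Example 5.4 (reflections can fail without an interior point):* Let $\mathcal Y=[-1,1]$, $h_1(x)=x$, $h_2(x)=h_3(x)=-x$, $f(x)=(x-1)^2/2$ and $\beta=2$. Use exact gradients and $\alpha_k\in[0,1]$ with $\sum_k\alpha_k=\infty$. Then $x_{k+1}=\epsilon_k|v_k|$, where the sign $\epsilon_k$ is determined by $j_k$ and has mean $1/3$. For $k\ge1$,

$$|x_{k+1}|\ge\epsilon_{k-1}v_k=(1-\alpha_k)|x_k|+\alpha_k\epsilon_{k-1}.$$

Hence $\liminf_k\mathbb E|x_k|\ge1/3$, although $\mathcal X=\{0\}$ and Assumptions 2.1–2.3 hold.

## VI. Conclusions

We have studied how the relaxation parameter affects stochastic gradient projection. For acute linear inequalities, the complexity factor is $\sqrt c+(2-\beta)c$ up to constants depending on $m$, so taking $\beta$ close to $2$ accelerates the method. For monotonicity constraints we determined the factor up to absolute constants. For convex constraints with an interior ball and a bounded domain, convergence extends to the sharp threshold $2R/(R-R_0)$. The acceleration is proved only for linearly independent linear constraints, and we do not know whether the factor $2^{\mathcal O(m)}$ in (13) can be made polynomial for all acute systems.

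## References

[1] N. K. Singh and I. Necoara, "Unified analysis of stochastic gradient projection methods for convex optimization with functional constraints", *European Control Conference*, 2024.

[2] B. T. Polyak, "Random algorithms for solving convex inequalities", in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 409–422, 2001.

[3] A. Nedić, "Random algorithms for convex minimization problems", *Mathematical Programming*, 129: 225–253, 2011.

[4] I. Necoara and N. K. Singh, "Stochastic subgradient for composite convex optimization with functional constraints", *Journal of Machine Learning Research*, 23(265): 1–35, 2022.

[5] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes", arXiv:2601.20076, 2026.

[6] E. Gorbunov, F. Hanzely and P. Richtárik, "A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent", *Int. Conf. on Artificial Intelligence and Statistics*, 2020.

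[7] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: convergence rates and conditioning", *Mathematics of Operations Research*, 35(3): 641–654, 2010.

[8] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence", *Journal of Fourier Analysis and Applications*, 15: 262–278, 2009.

[9] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, 2000.

[10] J. Liu and S. J. Wright, "An accelerated randomized Kaczmarz algorithm", *Mathematics of Computation*, 85: 153–178, 2016.

[11] V. Rajoriya, P. P. Pradhan and K. Rajawat, "Hinge-proximal stochastic gradient methods for convex optimization with functional constraints", arXiv:2512.13017, 2025.

[12] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities", *Canadian Journal of Mathematics*, 6: 393–404, 1954.

[13] J.-L. Goffin, "The relaxation method for solving systems of linear inequalities", *Mathematics of Operations Research*, 5(3): 388–414, 1980.

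[14] J. S. Athreya, K. Burdzy and M. Duarte, "On pinned billiard balls and foldings", arXiv:1807.08320, 2018.

[15] O. Angel, A. Holroyd and D. Romik, "The oriented swap process", *Annals of Probability*, 37(5): 1970–1998, 2009.

[16] P. L. Combettes and J. I. Madariaga, "A geometric framework for stochastic iterations", arXiv:2504.02761, 2025.
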